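# Sharp Convergence Time of Nearest Neighbor-based Rendezvous with a Priority Zone

Claude

*Autonomous unpublished manuscript*

*Abstract* - In Masoud's rendezvous protocol, each of $N$ agents is attracted with gain $a$ to its $L$ nearest neighbors outside a priority zone of radius $\varepsilon$. We determine the order of the worst-case time needed to shrink the group from diameter $D_0$ to diameter $\delta\le\varepsilon$, with sliding motions included. In any fixed dimension $M\ge2$, for $N\ge6L$ and $D_0\ge6\varepsilon$, it is
$$\Theta\left(\frac1{aL}\left[\frac{D_0}{\varepsilon}\min\left\{\frac{D_0}{\varepsilon},\frac NL\right\}+\ln\frac\varepsilon\delta\right]\right).$$
The published bound, which is logarithmic in $D_0/\varepsilon$, therefore fails, and it does so already for six agents. We also extend the convergence theorem to agents that are cascades of first order lags with bounded, persistently active gains and bounded time-varying delays. The time bound remains independent of $N$ and $M$. This covers suitably controlled double integrators and robots that can turn in place.

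Rendezvous control, nearest neighbor protocol, convergence time, sliding modes, communication delays

List of Symbols:

- $N$, $M$, $L$: number of agents, dimension, and number of neighbors used ($1\le L<N$)
- $X_i\in\mathbb R^M$: position of agent $i$
- $H=(X_1,\dots,X_N)$: state of the group
- $d_{ij}=|X_i-X_j|$: distance between two agents
- $D(t)=\max_{i,j}d_{ij}$: diameter of the group
- $D_0$: an upper bound on $D(0)$
- $\varepsilon$, $a$: radius of the priority zone and gain
- $T_c$: first time after which $D(t)\le\delta$, where $0<\delta\le\varepsilon$
- $g$: a standard Gaussian vector in $\mathbb R^M$
- $\mu=\min\{M,2\ln N\}$

## I. Introduction

Agents that move toward their few nearest neighbors can split into clusters that never meet. Masoud [1] proposed a remedy: an agent gives low priority to neighbors that are already within distance $\varepsilon$. The main theorem of [1] (its Proposition-2) states that this produces rendezvous even for $L=1$. It comes with a time bound of the form $(K/a)\ln(D_0/\varepsilon)+C_1$, where $K$ and $C_1$ are unspecified. Delays and saturation are studied there by simulation. We know of no later analysis of this protocol. Generalized solutions of nearest neighbor dynamics without a zone are studied in [2].

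The closest quantitative results concern robots with limited visibility. Castenow et al. [3] prove a bound quadratic in the diameter, independent of $N$ and $M$, for round-based protocols whose target is the midpoint of a long segment in the local convex hull. The position of a single neighbor need not be such a target. For strategies that move every vertex of the global convex hull into the hull at unit speed, Li et al. [4] prove an $O(ND_0)$ bound in the plane, and Braun et al. [5] prove $O(N^{3/2}D_0)$ in three dimensions. Masoud's protocol lacks this speed guarantee, because sliding averages opposing velocities. Those bounds also show no gain from using several neighbors. Results on consensus with delays, such as [6,7], assume some form of connectivity of the interaction graph over time. Here the graph is produced by the motion itself.

This paper makes two contributions. The first is the order of the convergence time. Let $R=D_0/\varepsilon$, and let $T^*$ be the supremum of $T_c$ over all solutions with $D(0)\le D_0$. We prove
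$$\frac{R}{140}\min\Big\{R,\frac NL\Big\}+\frac12\ln\frac\varepsilon\delta\ \le\ aL\,T^*\ \le\ R\min\Big\{R,\,416\mu\frac NL\Big\}+4\ln\frac\varepsilon\delta .\tag{1}$$
The upper bound always holds. The lower bound holds for $M\ge2$, $N\ge6L$ and $R\ge6$. In that range the two sides agree up to a constant in each fixed dimension, and up to an absolute constant in all dimensions if $N/L\ge R$. Our proof also replaces the convergence argument of [1], which relies on a monotonicity claim that is false (section V).

The second contribution is a convergence theorem, with time bounds, for cascades of first order lags that use delayed and intermittent information. No velocities are exchanged. As in [1], we assume throughout that an agent can find its priority neighbors however far away they are.

Several tools are borrowed. Nested convex hulls are standard in consensus theory [8]. Mean width was used as a measure of progress by Manselli and Pucci [9], and averaged projections are used for gathering in [5]. Proposition-2 is a variant of the Gaussian perimeter estimates of Ball [10] and Nazarov [11].

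## II. The rendezvous protocol

Agent $i$ first lists the agents with $d_{ij}>\varepsilon$ by increasing distance. It then lists the remaining agents by decreasing distance. Ties are broken arbitrarily. If $S_i$ is the set of the first $L$ agents on the list, the protocol of [1] with equal gains is
$$\dot X_i=a\sum_{j\in S_i}(X_j-X_i).\tag{2}$$

The right side is discontinuous, so we use Krasovskii solutions, which include all Carathéodory and Filippov solutions. Call a selection $(S_1,\dots,S_N)$ *available* at $H$ if every neighborhood of $H$ contains a state at which the rule can produce it. A *solution* is a locally absolutely continuous motion such that, for almost every $t$,
$$\dot X_i=a\sum_jw_{ij}(X_j-X_i),\tag{3}$$
where $(w_{ij})$ is a convex combination of the matrices $(\mathbf 1_{j\in S_i})$ of available selections.

This differential inclusion is upper semicontinuous, with compact convex values and linear growth. We use two standard consequences [12, §§7–8]. Solutions exist for all $t\ge0$ from every initial state. Also, a sequence of solutions with convergent initial states has a subsequence that converges to a solution, uniformly on bounded intervals.

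By continuity, every available selection satisfies
$$\min\{\varepsilon,d_{ij}\}\ge\min\{\varepsilon,d_{ik}\}\qquad(j\in S_i,\ k\notin S_i).\tag{4}$$
The upper bounds of section III use no other property of the rule.

## III. Protocol Analysis

### III.1- Convergence

**Proposition-1:** Every solution satisfies, almost everywhere,
$$\frac{d}{dt}D^2\le-aL\min\{\varepsilon^2,D^2/2\}.\tag{5}$$
All agents converge to a common point, and
$$aL\,T_c\le D(0)^2/\varepsilon^2+4\ln(\varepsilon/\delta).\tag{6}$$

**Proof:** For almost every $t$, the derivative of $D^2$ equals that of $d_{ij}^2$ for a pair with $d_{ij}=D$. For such a pair and any $k$,
$$2\langle X_i-X_j,X_k-X_i\rangle=d_{jk}^2-D^2-d_{ik}^2\le-d_{ik}^2 .$$
The same holds with $i$ and $j$ exchanged. By (4), $S_i$ picks out the $L$ largest of the $N$ numbers $\min\{\varepsilon,d_{ik}\}$. Therefore
$$\frac d{dt}D^2\le-a\sum_k(w_{ik}d_{ik}^2+w_{jk}d_{jk}^2)\le-\frac{aL}N\sum_k\big(\min\{\varepsilon,d_{ik}\}^2+\min\{\varepsilon,d_{jk}\}^2\big).$$
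Since $d_{ik}+d_{jk}\ge D$, each summand is at least $\min\{\varepsilon^2,D^2/2\}$. This proves (5).

If $y_0=D(0)^2/\varepsilon^2>1$, the diameter reaches $\varepsilon$ within time
$$\frac1{aL}\int_1^{y_0}\frac{dy}{\min\{1,y/2\}}\le\frac{y_0}{aL}.$$
Once $D\le\varepsilon$, it decays exponentially at rate at least $aL/4$, which gives (6). Finally, $|\dot X_i|\le aLD(t)$ is integrable. Each agent therefore has a limit, and the limits coincide. ∎

### III.2- Upper bound on the convergence time

For at most $N$ vectors $e_p$ of norm at most one, the standard bounds on Gaussian maxima give
$$\mathbb E\max_p\langle g,e_p\rangle\le\sqrt\mu .\tag{7}$$
The next estimate shows that a given agent is rarely both nearly extreme in the direction $g$ and far from the agent that is extreme.

**Proposition-2:** Let $\{y_p\}$ be at most $N$ distinct vectors, one of which is zero. Let $h(g)=\max_p\langle g,y_p\rangle$, and let $y(g)$ be the almost surely unique maximizer. For every $s>0$,
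$$\mathbb P\big(h(g)<s,\ |y(g)|\ge\varepsilon\big)\le s\sqrt\mu/\varepsilon .\tag{8}$$

**Proof:** Put $e_p=y_p/|y_p|$, with $e_p=0$ if $y_p=0$. Let $C_p$ be the polyhedral cone on which $y_p$ is a maximizer, and write $e(g)=e_p$ on its interior. Let $f=\min\{h,s\}\ge0$, and let $\varphi$ be the Gaussian density.

Apply the divergence theorem to $f\varphi e_p$ on each full-dimensional cone $C_p$, and add the results. On a facet shared with $C_q$, the outer normal of $C_p$ points along $y_q-y_p$. Hence
$$\mathbb E\big[|y(g)|\mathbf 1_{h<s}\big]-\mathbb E\big[f\,\langle g,e(g)\rangle\big]=\sum_{p<q}\frac{\langle e_p-e_q,y_q-y_p\rangle}{|y_q-y_p|}\int_{C_p\cap C_q}f\varphi ,$$
where the sum is over shared facets. Each numerator equals $\langle e_p,y_q\rangle+\langle e_q,y_p\rangle-|y_p|-|y_q|\le0$. Moreover, $\langle g,e(g)\rangle\ge0$ because $h\ge0$. Thus (7) gives $\mathbb E[|y(g)|\mathbf 1_{h<s}]\le s\sqrt\mu$, and (8) follows. ∎

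**Proposition-3:** The upper bound in (1) holds.

**Proof:** Let $W(t)=\mathbb E\max_i\langle g,X_i(t)\rangle$. This function is Lipschitz, and $0\le W\le\sqrt\mu\,D$ by (7). We show that, almost everywhere,
$$\dot W\le-\frac{aL^2\varepsilon}{256N\sqrt\mu}\qquad\text{while }D\ge160\sqrt\mu\,\varepsilon .\tag{9}$$

Put $h_k(g)=\max_i\langle g,X_i-X_k\rangle\ge0$. Among the agents that maximize $\langle g,X_i\rangle$, let $i(g)$ be one with the largest $\langle g,\dot X_i\rangle$. Dominated convergence and (3) give
$$\dot W=-a\,\mathbb E\sum_kw_{i(g)k}\,h_k(g).\tag{10}$$

Call an agent *crowded* if fewer than $L/2$ agents are at distance at least $\varepsilon$ from it. We claim that $i(g)$ is not crowded with probability at least $1/4$. This is clear if no agent is crowded, so suppose that $c$ is crowded.

The open $\varepsilon$-ball of any crowded agent contains more than $N/2$ agents. All crowded agents are therefore within $2\varepsilon$ of $c$. By (7) and Markov's inequality,
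$$\mathbb P\Big(\max_{j\text{ crowded}}\langle g,X_j-X_c\rangle\ge D/4\Big)\le8\varepsilon\sqrt\mu/D\le0.05 .$$
Some agent $k$ has $d_{ck}\ge D/2$. For this agent, $\langle g,X_k-X_c\rangle>D/4$ with probability at least $\mathbb P(g_1>1/2)>0.3$. The claim follows.

Now set $s=L\varepsilon/(16N\sqrt\mu)$. Let $B(g)$ count the agents $k$ with $d_{i(g)k}\ge\varepsilon$ and $h_k(g)<s$. Applying Proposition-2 to the vectors $X_i-X_k$, once for each $k$, gives $\mathbb EB\le L/16$.

If $i(g)$ is not crowded, (4) shows that it gives total weight at least $L/2$ to agents at distance at least $\varepsilon$. Each weight is at most one, so
$$\mathbb E\sum_kw_{i(g)k}h_k(g)\ge s\Big(\frac L2\cdot\frac14-\mathbb EB\Big)\ge\frac{sL}{16}.$$
With (10), this proves (9).

The diameter is thus at most $\min\{D_0,160\sqrt\mu\,\varepsilon\}$ by time $256\mu NR/(aL^2)$. By (6), the remaining time is at most $(160\sqrt\mu\,R+4\ln(\varepsilon/\delta))/(aL)$. Since $\mu\ge1$ and $N>L$, adding these gives the second term of the minimum in (1). The first term is (6). ∎

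### III.3- Lower bound on the convergence time

In the slow motions, agents are trapped on the boundaries of each other's zones. Just outside the zone, two agents attract each other. Just inside it, distant neighbors pull them apart.

**Proposition-4:** Let $M\ge2$, and let $n$ be an integer with $3\le n\le\min\{N/(2L),R/2\}$. There is a solution with $D(0)<D_0$ and
$$aL\,T_c\ge\frac{nR}{16\pi}+\frac12\ln\frac\varepsilon\delta .\tag{11}$$
Consequently, the lower bound in (1) holds for $M\ge2$, $N\ge6L$ and $R\ge6$.

**Proof:** Put $\theta=\pi/n$. In a fixed plane, take the sites $(r,\pm\varepsilon/2)$ and their rotations by multiples of $2\theta$. These $2n$ sites lie on a circle. Consecutive chords alternate between $\varepsilon$ and
$$d=2r\sin\theta-\varepsilon\cos\theta .$$
We only use configurations with $d\ge2\varepsilon$. Distribute the agents so that each site holds at least $L$.

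For a site $Y$, let $Y'$ be its *partner* at distance $\varepsilon$, and let $Y''$ be its other adjacent site. All remaining sites are farther than $d$ from $Y$.

After a slight dilation, every agent at $Y$ selects $L$ agents at $Y'$. After a slight contraction, it selects $L$ agents at $Y''$. Both kinds of selection are therefore available, and (3) permits the velocities
$$\dot Y=aL\big[(1-\lambda)(Y'-Y)+\lambda(Y''-Y)\big]\tag{12}$$
for any common $\lambda\in[0,1]$. Both kinds occur on open sets, so these are also Filippov velocities.

For $Y=(r,\varepsilon/2)$ we have $Y'-Y=(0,-\varepsilon)$ and $Y''-Y=d(-\sin\theta,\cos\theta)$. The choice $\lambda=\varepsilon/(\varepsilon+d\cos\theta)$ cancels the second component of (12). By symmetry, this gives a solution $H^*(t)$ that keeps the above form, with
$$\dot d=-2aL\sin^2\theta\,\frac{\varepsilon d}{\varepsilon+d\cos\theta}\ \ge\ -\frac{2aL\varepsilon\sin^2\theta}{\cos\theta}.\tag{13}$$

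Start from $d(0)=D_0\sin\theta-\varepsilon$. A chord spanning the angle $2\theta$ is shorter than $d(0)+\varepsilon$, so the circle has diameter less than $D_0$. Also $D_0\sin\theta\ge2D_0/n\ge4\varepsilon$, so $d(0)-2\varepsilon\ge D_0\sin\theta/4$. The time $t_*$ at which $d$ reaches $2\varepsilon$ therefore satisfies
$$aL\,t_*\ge\frac{R\cot\theta}8\ge\frac{nR}{16\pi}.$$
At that time $D>\varepsilon$. Every continuation satisfies $\dot D\ge-2aLD$, because no speed exceeds $aLD$. This proves (11).

If $N\ge6L$ and $R\ge6$, the largest allowed $n$ is at least $\frac38\min\{N/L,R\}$. Since $3/(128\pi)>1/140$, the lower bound in (1) follows. ∎

When each site holds exactly $L$ agents, the slow behavior requires neither exact symmetry nor a special choice among solutions.

**Proposition-5:** If $N=2nL$ in Proposition-4, there is a nonempty open set of initial states in $\mathbb R^{MN}$, each of diameter less than $D_0$, from which every solution satisfies (11).

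**Proof:** It is enough to show that $H^*$ is the only solution from $H^*(0)$ on $[0,t_*]$. The compactness property of section II then shows that all solutions starting near $H^*(0)$ have $D(t_*)>\varepsilon$, which gives (11).

Suppose a solution agrees with $H^*$ at some time before $t_*$. We show that it continues to agree for a short time.

*Step 1: the groups stay together.* Let $G$ be the group of $L$ agents belonging to a site. Let $G'$ and $G''$ be the groups of its partner and of its other adjacent site. Choose one representative per group, and denote their positions by $Y,Y',Y''$. Let $\sigma$ be the largest diameter of a group.

Near $H^*$, an agent $p\in G$ selects the members of $G'$ outside its zone and completes its list from $G''$. Let $c_p=\sum_{j\in G''}w_{pj}$. This is the number of members of $G'$ inside the zone of $p$, averaged over the selections in (3). Counting pairs gives
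$$\sum_{p\in G}c_p=\sum_{q\in G'}c_q .\tag{14}$$

Put $u=Y''-Y'$ and $v=Y-Y'$. On $H^*$ we have $\langle u,v\rangle=\varepsilon(\varepsilon+d\cos\theta)$, so this product is positive and bounded away from zero nearby. Equation (3) reads
$$\dot X_p=a(-Lv+c_pu)+O(\sigma).\tag{15}$$
For $p,q\in G$ define
$$\xi_{pq}=\langle X_p-X_q,v\rangle,\qquad\zeta_{pq}=X_p-X_q-\frac{\xi_{pq}}{\langle u,v\rangle}u .$$
Let $V$ be the maximum of $\xi_{pq}$ and $|\zeta_{pq}|$ over all groups and ordered pairs. Then $V$ and $\sigma$ are comparable. Since $u$ and $v$ are Lipschitz in time, (15) gives
$$\dot\xi_{pq}=a(c_p-c_q)\langle u,v\rangle+O(V),\qquad\dot\zeta_{pq}=O(V).$$

Suppose $\xi_{pq}=V>0$, with $V$ small. For every $k\in G'$,
$$d_{pk}^2-d_{qk}^2=2\xi_{pq}+O(V^2)>0 .$$
These strict inequalities persist at nearby states, so $c_p\le c_q$. It follows that $\dot V\le CV$ almost everywhere, for some constant $C$. Since $V$ starts at zero, it stays zero.

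*Step 2: the motion of the groups is determined.* By (15) with $\sigma=0$, all members of a group have the same $c_p$ for almost every $t$. By (14), partner groups share this value, which we write as $L\lambda$. Thus (12) holds, with one $\lambda$ for each pair of partners.

Their distance $\rho=|Y-Y'|$ satisfies
$$\dot\rho=aL[-2(1-\lambda)\rho+\lambda\chi],$$
where $\chi$ is a smooth function of the sites that equals $2d\cos\theta>0$ on $H^*$. If $\rho>\varepsilon$, then $\lambda=0$ and $\rho$ decreases. If $\rho<\varepsilon$, then $\lambda=1$ and $\rho$ increases. Hence $\rho\equiv\varepsilon$ and $\lambda=2\varepsilon/(2\varepsilon+\chi)$.

The sites therefore solve a smooth differential equation, which $H^*$ also solves. The two motions coincide. ∎

## IV. Rendezvous for dynamical agents

### IV.1 Cascades with delayed information

Agent $i$ now perceives agent $j\ne i$ at $Y_{ij}(t)=X_j(t-\tau_{ij}(t))$, where $0\le\tau_{ij}(t)\le\tau$ and $\tau>0$. It has $m_i\le m$ internal stages, the last of which is its position:
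$$\dot Z_{i,l}=\alpha_{i,l}(t)(Z_{i,l-1}-Z_{i,l})\quad(1\le l\le m_i),\qquad Z_{i,0}=\sum_{j\ne i}p_{ij}(t)Y_{ij},\qquad X_i=Z_{i,m_i}.\tag{16}$$
The weights $p_{ij}$ are nonnegative and sum to one. Delays, gains and weights are measurable. Positions have continuous histories on $[-\tau,0]$. We make two assumptions, with positive constants $A,\gamma,\kappa$.

- **(A1)** $0\le\alpha_{i,l}\le A$, and $\int_t^{t+\tau}\alpha_{i,l}\ge\gamma$ for all $t\ge0$.
- **(A2)** Whenever $\alpha_{i,1}(t)>0$,
$$\sum_jp_{ij}|Y_{ij}-X_i|\ge\kappa\min\Big\{\varepsilon,\max_j|Y_{ij}-X_i|\Big\}.$$

The rule of section II, applied to the perceived positions with equal weights, satisfies (A2) with $\kappa=1/L$. An agent needs no information while $\alpha_{i,1}=0$.

Let $K(t)$ be the convex hull of the points $Z_{i,l}(t)$ for $l\ge1$ and $X_i(s)$ for $t-\tau\le s\le t$. Let $\Delta(t)$ be its diameter. Below, $C$ denotes positive constants that depend only on $m,A,\gamma,\kappa,\tau$.

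**Proposition-6:** Under (A1), the sets $K(t)$ are nonincreasing. Moreover, fix $t_0\ge0$, and put $T=(2m+3)\tau$ and $I=[t_0+\tau,t_0+2\tau]$. Let $\psi$ be an affine function that is nonnegative on $K(t_0)$, with $\min_{K(t_0+T)}\psi\le\eta$. Then some agent $j$ satisfies
$$\psi(X_j(s))\le C\eta\quad(t_0\le s\le t_0+2\tau),\qquad\int_I\alpha_{j,1}\,\psi(Z_{j,0})\,ds\le C\eta .\tag{17}$$

**Proof:** For any affine $\psi$, the numbers $\psi_{i,l}=\psi(Z_{i,l})$ obey the same equations (16). Suppose $\psi\ge0$ on $K(t_0)$. Let $f(t)$ be the largest negative part of the $\psi_{i,l}$, $l\ge1$, on $[t_0,t]$. Variation of constants gives $f(t)\le A\int_{t_0}^tf$, so $f=0$. This proves $K(t)\subseteq K(t_0)$.

For $t_0\le s\le t\le t_0+T$, variation of constants now gives
$$\psi_{i,l}(t)\ge e^{-AT}\Big(\psi_{i,l}(s)+\int_s^t\alpha_{i,l}\,\psi_{i,l-1}\Big).\tag{18}$$
Together with (A1), this allows a *backward step*. If $\psi_{i,l}(t)\le C\eta$ and $t\ge t_0+\tau$, then $\psi_{i,l-1}(s)\le C\eta$ for some $s\in[t-\tau,t]$, with a larger $C$.

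The minimum of $\psi$ on $K(t_0+T)$ is attained by some stage of some agent $i$, at a time in $[t_0+T-\tau,t_0+T]$. At most $m$ backward steps lead to $Z_{i,0}$, which is an average of delayed positions. Hence $\psi(X_j(t_1))\le C\eta$ for some $j$ and some $t_1\ge t_0+(m+1)\tau$. By (18), this gives the first part of (17).

At most $m-1$ further steps give $\psi_{j,1}(t_2)\le C\eta$ for some $t_2\ge t_0+2\tau$. By (18), this gives the second part. ∎

**Proposition-7:** Under (A1) and (A2), all stages of all agents converge to a common point along every solution of (16). With $R=\Delta(0)/\varepsilon$,
$$T_c\le C\Big(1+R\min\{R,N\sqrt M\}+\ln\frac\varepsilon\delta\Big).\tag{19}$$

**Proof:** Fix $t_0$, and write $\Delta_0=\Delta(t_0)$ and $\Delta_1=\Delta(t_0+T)$.

*Step 1: decrease of the diameter.* Choose $P,Q\in K(t_0+T)$ with $|P-Q|=\Delta_1$, and put $\eta=\Delta_0^2-\Delta_1^2$. The function
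$$\psi(z)=\Delta_0^2-|z-Q|^2+|z-P|^2$$
is affine. It satisfies $\psi(P)=\eta$, and $\psi(z)\ge|z-P|^2$ on $K(t_0)$.

By Proposition-6, some agent $j$ stays within $C\sqrt\eta$ of $P$ during $[t_0,t_0+2\tau]$. By (17) and (A1), there is also a time $s\in I$ with $\alpha_{j,1}(s)>0$ and $\sum_kp_{jk}|Y_{jk}-P|^2\le C\eta$. At that time, the left side of (A2) for agent $j$ is at most $C\sqrt\eta$.

Exchanging $P$ and $Q$ gives an agent $j'$ that stays within $C\sqrt\eta$ of $Q$ during the same interval. If $j'=j$, then $\Delta_1\le C\sqrt\eta$. Otherwise $|Y_{jj'}(s)-X_j(s)|\ge\Delta_1-C\sqrt\eta$, and (A2) applies. In both cases,
$$\min\{\varepsilon,\Delta_1\}^2\le C(\Delta_0^2-\Delta_1^2).\tag{20}$$

Thus $\Delta\le\varepsilon$ after at most $1+CR^2$ periods of length $T$. Each later period multiplies $\Delta^2$ by at most $C/(C+1)$. The nested compact sets $K(t)$ shrink to a point. This proves convergence, and it proves (19) with the first term of the minimum.

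*Step 2: decrease of the mean width.* Suppose $\Delta_0\ge16\sqrt M\varepsilon$. Call agent $j$ *active* if $\max_k|Y_{jk}-X_j|\ge\varepsilon$ throughout $I$. Define
$$F_j(g)=\int_I\alpha_{j,1}\sum_kp_{jk}\,|\langle g,Y_{jk}-X_j\rangle|\,ds=\int|\langle g,e\rangle|\,d\nu_j(e).$$
Here $\nu_j$ is the measure on unit vectors that weights the direction of each link by its length and by $\alpha_{j,1}p_{jk}\,ds$. For an active agent, (A1) and (A2) show that its mass is $|\nu_j|\ge\gamma\kappa\varepsilon$.

If $F_j(g)\le x$, at least half of this mass satisfies $|\langle g,e\rangle|\le2x/|\nu_j|$. Since $\mathbb P(|g_1|\le y)\le y$, Markov's inequality gives $\mathbb P(F_j\le x)\le4x/|\nu_j|$.

Let $\omega_0(g)$ and $\omega_1(g)$ be the lengths of the ranges of $\langle g,\cdot\rangle$ on $K(t_0)$ and $K(t_0+T)$. Each of the following three conditions fails with probability at most $1/4$:
$$|g|\le2\sqrt M,\qquad\omega_0(g)\ge\Delta_0/4,\qquad F_j(g)>\frac{\gamma\kappa\varepsilon}{16N}\ \text{ for all active }j.$$
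Fix a $g$ that satisfies all three, and now put $\eta=\omega_0-\omega_1$. Apply Proposition-6 to
$$\psi(z)=\max_{K(t_0)}\langle g,\cdot\rangle-\langle g,z\rangle\qquad\text{and to}\qquad\omega_0-\psi .$$
This gives agents $j$ and $j'$ respectively.

If $j$ is active, use $|\langle g,Y_{jk}-X_j\rangle|\le\psi(Y_{jk})+\psi(X_j)$. With (17), this gives $F_j(g)\le C\eta$, so $\eta\ge\varepsilon/(CN)$.

If $j$ is not active, some position of $j'$ during $[t_0,t_0+2\tau]$ is within $\varepsilon$ of some position of $j$ during that interval. Then (17) gives $\omega_0\le\varepsilon|g|+C\eta$. Since $\omega_0\ge4\sqrt M\varepsilon$, we obtain $\eta\ge\varepsilon/C$.

For every $g$ we have $\omega_0\ge\omega_1$. Consequently $\mathbb E\omega_0-\mathbb E\omega_1\ge\varepsilon/(CN)$.

The initial mean width is at most $\sqrt M\Delta(0)$. Hence $\Delta\le\varepsilon\min\{R,16\sqrt M\}$ after at most $1+CN\sqrt MR$ periods. By Step 1, the remaining time is at most $C(1+\sqrt MR+\ln(\varepsilon/\delta))$. This completes the proof of (19). ∎

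Protocol (2) with $L=1$ is the case $m=\kappa=1$ with constant gain and no delay. By Proposition-4, the order of (19) cannot be improved in general for fixed $M\ge2$ and $N,R\ge6$.

### IV.2 Double integrators

Let $\ddot X_i=U_i$. Fix $k>0$ and use the standard change of variable $Z_{i,1}=X_i+\dot X_i/k$. The control
$$U_i=-k\dot X_i+k\,\alpha_i(t)(Z_{i,0}-Z_{i,1})\tag{21}$$
gives (16) with two stages and gains $\alpha_i$ and $k$. It uses no other agent's velocity.

For constant $\alpha_i=\alpha$, (21) reads $U_i=k\alpha(Z_{i,0}-X_i)-(k+\alpha)\dot X_i$. Proposition-7 therefore applies to the linearly damped protocol
$$\ddot X_i=a\sum_{j\in S_i}(Y_{ij}-X_i)-b\dot X_i$$
whenever $b\ge2\sqrt{aL}$, for every group size and all bounded delays.

An input limit $|U_i|\le2kv$ can also be met. Take $\alpha_i=\min\{\alpha,\,v/|Z_{i,0}-Z_{i,1}|\}$, and suppose $|\dot X_i(0)|\le v$. Then $|\dot Z_{i,1}|\le v$. From $\ddot X_i=k(\dot Z_{i,1}-\dot X_i)$ we get $|\dot X_i|\le v$ and $|U_i|\le2kv$.

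The proof that the hulls are nested used only $0\le\alpha_{i,l}\le A$. Hence $\alpha_i\ge\min\{\alpha,v/\Delta(0)\}$, and Proposition-7 applies. In this case its constant also depends on $v/\Delta(0)$.

### IV.3 Robots that can turn in place

Consider asynchronous stop-and-go cycles, in the spirit of [13], each lasting at most $\tau/2$. A robot selects its first priority neighbor, at distance $d$, and turns in place toward the observed position. It then drives the distance $d/3$, at a speed of at most $A$ times its remaining distance to that position.

Hold the perceived positions fixed during a cycle. The motion then has the form (16) with $m=1$, and the gain integrates to $\ln(3/2)$ over the cycle. (If $d=0$, any such gain may be assigned.) Every interval of length $\tau$ contains a full cycle, so (A1) holds.

During the cycle, the selected distance is at least $2d/3$, while the minimum in (A2) is at most $4d/3$. Thus (A2) holds with $\kappa=1/2$. The robots converge to a common point and satisfy (19).

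## V. Examples

The first example shows why a new convergence proof was needed. Equation (18) of [1] asserts that the distance from each agent to its farthest agent decreases. Take $L=a=\varepsilon=1$ and agents at $0,3,7,9$ on a line. The agent at $3$ has velocity $-3$. Its farthest agent, at $9$, has velocity $-2$. Their distance increases.

The second example concerns the time bound (32) of [1]. Take $L=1$, and place six agents on a circle with consecutive chords alternately $1$ and $2$. This initial state does not depend on $\varepsilon$.

For any $\varepsilon<1$, partners first approach each other until their distance is $\varepsilon$. The long chords then have length $(5-\varepsilon)/2$. Until these reach $2\varepsilon$, the motion is (13) with $\theta=\pi/3$, and it is unique by the proof of Proposition-5. Since $|\dot d|\le3a\varepsilon$,
$$T_c\ge\frac{5(1-\varepsilon)}{6a\varepsilon}.$$
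Take $\delta=\varepsilon/2$ and let $\varepsilon\to0$. No bound $(K/a)\ln(D_0/\varepsilon)+C_1$ can hold with $K$ and $C_1$ independent of $\varepsilon$. This is a worst-case statement in continuous time, so it does not conflict with the simulations from random initial states in [1].

## VI. Conclusions

For fixed $M\ge2$, $N\ge6L$ and $D_0\ge6\varepsilon$, the bounds (1) give the worst-case convergence time of the priority zone protocol up to a constant factor. The term that depends on $D_0$ grows linearly with $N$ until $N/L$ reaches $D_0/\varepsilon$, and then stops growing. Below that point, using $L$ neighbors reduces it by a factor of order $L^2$. Convergence in a time independent of the group size persists for cascades of lags under (A1), (A2) and bounded delays.

We have not determined the order of the time for $N<6L$ or $M=1$, or whether the factor $\mu$ in (1) can be removed. The anisotropic damping law and the car-like and fixed-wing vehicles of [1] are not covered by section IV.

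## References

[1] A. A. Masoud, "Nearest neighbor-based rendezvous for sparsely connected mobile agents," *ASME J. Dyn. Syst. Meas. Control* 137(12), 121002, 2015; arXiv:1607.00644.

[2] F. Ceragioli, P. Frasca, B. Piccoli, F. Rossi, "Generalized solutions to opinion dynamics models with discontinuities," arXiv:2105.13159.

[3] J. Castenow et al., "A unifying approach to efficient (near)-gathering of disoriented robots with limited visibility," arXiv:2206.07567.

[4] S. Li, C. Markarian, F. Meyer auf der Heide, P. Podlipyan, "A continuous strategy for collisionless gathering," *ALGOSENSORS*, 2017.

[5] M. Braun, J. Castenow, F. Meyer auf der Heide, "Local gathering of mobile robots in three dimensions," *SIROCCO*, 2020; arXiv:2005.07495.

[6] F. Xiao, L. Wang, "Asynchronous consensus in continuous-time multi-agent systems with switching topology and time-varying delays," *IEEE Trans. Autom. Control* 53(8), 2008.

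[7] A. V. Proskurnikov, G. Calafiore, "New results on delay robustness of consensus algorithms," arXiv:2009.02714.

[8] L. Moreau, "Stability of multiagent systems with time-dependent communication links," *IEEE Trans. Autom. Control* 50(2), 2005.

[9] P. Manselli, C. Pucci, "Maximum length of steepest descent curves for quasi-convex functions," *Geom. Dedicata* 38, 1991.

[10] K. Ball, "The reverse isoperimetric problem for Gaussian measure," *Discrete Comput. Geom.* 10, 1993.

[11] F. Nazarov, "On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure," *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1807, 2003.

[12] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*, Kluwer, 1988.

[13] J. Lin, A. S. Morse, B. D. O. Anderson, "The multi-agent rendezvous problem. Part 2: The asynchronous case," *SIAM J. Control Optim.* 46(6), 2007.
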